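\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pv}{\mathrm{pv}\,}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Cauchy Limits of Nash Equilibria in Two-Population Relative Performance Games with Poisson Common Noise}
\author{Claude}
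\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the large population limit of the set of constant Nash equilibria in a two-population portfolio game with exponential utility, relative performance concerns and compound Poisson common noise. Types are bounded and i.i.d., competition weights sum to less than one, and the loading on the common jumps has a regular positive density at zero. We also assume a regular jump law and a nondegenerate mean field equation; the latter holds for weak competition. The limit is governed by an integrated Cauchy process, and in general it is not the mean field game (MFG). If the jumps have one sign, then for all sufficiently weak competition the constant mean field equilibrium is unique, yet further Nash equilibria exist with positive limiting probability. In these equilibria, idiosyncratic noise does not average out. For exponentially distributed jumps, we give examples in which the MFG has no constant equilibrium, while the finite game has one with high probability and the limits are random. Finally, for jumps of one sign and weak competition, and without the density assumption, the constant Nash equilibrium is almost surely unique in all large games if and only if the reciprocal of the loading is integrable.
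\end{abstract}

\section{Introduction}

Mean field games, due to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HCM}, are meant to describe the Nash equilibria of games with many players. Under suitable compactness or coercivity conditions, limits of Nash equilibria are indeed mean field equilibria (MFE), possibly in a weak sense. See Lacker \cite{La} for diffusion games, and Lacker and Ramanan \cite{LR} for static games with random types.

Portfolio choice under relative performance is a standard application. Espinosa and Touzi \cite{ET} studied the finite game with exponential utility. Lacker and Zariphopoulou \cite{LZ} solved the finite game and the MFG with asset specialization and Brownian noise, and Fu et al.\ \cite{FSZ} treated random coefficients. Jumps were included by B\"auerle and G\"oll \cite{BG}, Bo et al.\ \cite{BWY}, Becherer and Hesse \cite{BH}, Bank and Sedrakjan \cite{BS}, and Jiang et al.\ \cite{JLWZ}. Our starting point is Li, Liang and Yu \cite{LLY}, where jumps are idiosyncratic in one population and common in the other. For bounded types and small competition weights, they state that the equilibrium equations of the finite game have a unique solution, which converges to the MFE.

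We ask whether the MFG is the correct limit of this model. We find that it need not be, however weak the competition. The cause is the common jump. A player with a small jump loading $\gamma$ needs a position of order $1/\gamma$ to follow a large jump of her benchmark. Such positions raise the Brownian exposure of the benchmark. The other players follow that exposure, and in doing so they sustain the jump. If $\gamma$ has a positive density at zero, the empirical mean of $1/\gamma$ obeys no law of large numbers, so the strength of this feedback remains random.

Our main result, Theorem \ref{thm:main}, gives the limit law of the number and the locations of all constant Nash equilibria. It requires bounded i.i.d.\ types, total competition weight below one, a regular density of $\gamma$ at zero, a regular jump law and a nondegenerate mean field equation (Assumptions \ref{a:jump}--\ref{a:nd}). The outcome depends on the jump law.
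\begin{itemize}
\item Suppose that the jumps have one sign and all exponential moments, as in \cite{LLY}. Besides the equilibria that converge to MFE, there is one equilibrium for each time at which the running average of a time-changed Cauchy process crosses one of two deterministic levels. For unit jumps, their aggregate exposures are of order $\log N$.
\item If some exponential moment is infinite, the aggregate exposures stay tight. They converge to the solutions of the mean field equation with an additional Cauchy term.
\item If the jumps have both signs and all exponential moments, the MFG is the correct limit.
\end{itemize}
Under the same assumptions, additional equilibria occur with positive limiting probability whenever the jumps have one sign (Theorem \ref{thm:fail}). In the first regime, if the product of risk aversion and competition weight in population 2 has infinite support, the number of equilibria is almost surely unbounded in $N$. For one-sided jumps and weak competition, Theorem \ref{thm:iff} shows that $\E|\gamma|^{-1}<\infty$ is necessary and sufficient for almost sure uniqueness in all large games. In particular, the uniqueness statement of \cite{LLY}, whose threshold is at least $1/(6\sqrt2)$ for every type distribution, needs a further hypothesis. Throughout, deviations may be any bounded predictable strategies, but we classify only the constant equilibria.

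Other discrepancies between large games and MFGs are known. Nutz et al.\ \cite{NST} found MFE of a stopping game that are not limits, and studied the expected number of Nash equilibria. In their model a unique MFE attracts all Nash equilibria. Cardaliaguet and Rainer \cite{CR} obtained further limits from strategies that punish deviations, and Graber \cite{Gr} from a discontinuous coupling. The survival of idiosyncratic noise below resembles the granularity of Gabaix \cite{Ga}, except that our types are bounded and the large positions arise in equilibrium. Cauchy limits for sums of reciprocals are classical, as is their representation by Poisson series \cite{LWZ}. Our proof combines this representation with a cancellation between the loadings $\gamma$ and $-\gamma$, which controls the Jacobian of the equilibrium map, and with a transversality argument.

Section \ref{s:form} sets up the model and solves the MFG. Section \ref{s:fin} approximates the equilibrium map of the finite game, and Section \ref{s:lim} proves the limit theorem. Section \ref{s:disc} gives consequences and explicit examples.

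\section{Problem Formulation}\label{s:form}

Population $k\in\{1,2\}$ has $N_k$ players. We write $N=N_2$ and let $N_1=N_1(N)\to\infty$ at any rate. A type is a vector
\[
\zeta=(\chi,\gamma),\qquad \chi=(\delta,\lambda,\mu,\sigma,\sigma^0),\qquad \lambda=(\lambda_1,\lambda_2).
\]
The types in population $k$ are the first $N_k$ terms of an i.i.d.\ sequence. The two sequences are independent, and the types are announced before trading starts. We write $\E_k$ for the expectation over a type of population $k$, and $\av{\cdot}_k$ for the average over its $N_k$ players.

Player $(k,i)$, whose indices we omit from the coefficients, has wealth
\[
\ud X^{k,i}_t=\pi^{k,i}_t\big(\mu\,\ud t+\sigma\,\ud W^{k,i}_t+\sigma^0\ud W^0_t+\gamma\,\ud L^{k,i}_t\big),\qquad X^{k,i}_0=0 .
\]
Initial wealth does not affect the strategies. The $W$'s are Brownian motions. The $L^{1,i}$ are compensated Poisson processes with rate $\nu^1>0$. In population 2, $L^{2,i}=L$ is a single compensated compound Poisson process with finite L\'evy measure $\nu$ on $\R\setminus\{0\}$. These noises are independent. The model of \cite{LLY} is the case of unit jumps. After a change of sign we may assume $\nu((0,\infty))>0$. The jumps are \emph{one-sided} if $\nu((-\infty,0))=0$, and \emph{two-sided} otherwise. Put
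\[
\kappa(w)=\int(e^{wz}-1-wz)\,\nu(\ud z),\qquad \kappa_1(w)=\nu^1(e^w-1-w).
\]

\begin{assumption}\label{a:jump}
The function $\kappa$ is finite exactly on an open interval $(-\eta_-,\eta_+)$, where $\eta_\pm\in(0,\infty]$. On this interval, $(1+|w|)|\kappa'''(w)|\le C(1+\kappa''(w))^{1+\alpha}$ for some $C$ and some $\alpha\in(0,\frac12)$.
\end{assumption}

Bounded and Gaussian jump sizes satisfy this for every $\alpha$. Exponential and double exponential sizes satisfy it with $\alpha=1/3$. The function $\kappa''$ is log-convex. Both $|\kappa'|$ and $\kappa''$ tend to infinity at $\eta_+$, and also at $-\eta_-$ if the jumps are two-sided. If they are one-sided, then $\eta_-=\infty$, $\kappa'$ is bounded below and $\kappa''(-\infty)=0$.

\begin{assumption}\label{a:type}
In each population, $0<|\gamma|\le\bar\gamma$ a.s., and $\chi$ lies in a compact set on which $\delta,\sigma>0$, $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2\le\bar\lambda<1$. In population 2, also $\lambda_2>0$ and $\sigma^0\ne0$ on this set. If $\min(\eta_-,\eta_+)<\infty$, then $\lambda_2=0$ in population 1.
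\end{assumption}

The last condition keeps the utility of population 1 finite, since that population cannot trade $L$. Assumptions \ref{a:jump} and \ref{a:type} are always in force.

\begin{definition}
Each player maximizes $\E[-\delta^{-1}e^{-\delta(X_T-H)}]$ over bounded predictable strategies. A \emph{Nash equilibrium} is a profile of best responses for $H=\lambda_1\av{X_T}_1+\lambda_2\av{X_T}_2$. An \emph{MFE} is a pair of constant strategies $\pi^k(\zeta)$ with $\E_k|\pi^k|<\infty$ which are optimal, for almost every type, when $\av{X_T}_k$ is replaced by the conditional mean of $X^k_T$ given $(W^0,L)$. Nash equilibria are constant in time unless stated otherwise.
\end{definition}

We use the maximum norm, and $e_2$ is the second unit vector of $\R^2$ or $\R^3$. The \emph{exposure} of a constant profile is
\[
p=(x,y)\in\R^2\times\R,\qquad x_k=\av{\sigma^0\pi}_k,\qquad y=\av{\gamma\pi}_2 .
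\]
A \emph{cone} is a set $\{|x|\le K(1+|y|)\}$. It contains the segment from $0$ to each of its points.

\subsection{Best responses}

For a player of population $k$ put $\rho=1-\lambda_k/N_k$, with $\rho=1$ in the MFG. Let
\[
s^2=\rho\sigma^2+(\sigma^0)^2,\qquad \beta=\frac{\sigma^0}{s^2},\qquad \ell=\beta\,\lambda\cdot x+\frac{\mu}{\delta s^2}.
\]
In population 2 let $\tau=1/(\delta\lambda_2)$, and let $\tau_*>0$ be its essential infimum. Given $p$, consider
\begin{equation}\label{e:foc}
\begin{aligned}
\pi&=\ell+\frac{\gamma}{\delta s^2}\kappa_1'(w),& w&=-\rho\delta\gamma\pi &&\text{in population 1},\\
\pi&=\ell+\frac{\gamma}{\delta s^2}\kappa'(w),& w&=y/\tau-\delta\gamma\pi &&\text{in population 2}.
\end{aligned}
\end{equation}
In population 2 this is equivalent to
\begin{equation}\label{e:w}
w+\epsilon\kappa'(w)=A,\qquad \epsilon=\gamma^2/s^2,\qquad A=y/\tau-\delta\gamma\ell .
\end{equation}
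In population 1 the same holds with $\kappa_1$, $\epsilon=\rho\gamma^2/s^2$ and $A=-\rho\delta\gamma\ell$. The left side of \eqref{e:w} is an increasing bijection onto $\R$. So there is a unique solution $\pi(\zeta,p)$, it is smooth in $p$, and $w$ lies between $0$ and $A$. Set
\[
q=1-\partial_Aw=\frac{\epsilon\kappa''(w)}{1+\epsilon\kappa''(w)}\in(0,1),
\]
with $\kappa_1$ in population 1. Then
\begin{equation}\label{e:grad}
\partial_{x_l}\pi=\lambda_l\beta(1-q),\qquad \partial_y\pi=0\ \text{ (population 1)},\qquad \partial_y\pi=\lambda_2q/\gamma\ \text{ (population 2)}.
\end{equation}
The right side of \eqref{e:foc} decreases in $\pi$. Comparison with its value at $\pi=0$ gives
\begin{equation}\label{e:bd}
|\pi|\le|\ell|\ \text{ (population 1)},\qquad |\pi|\le|\ell|+C|\kappa'(y/\tau)|\ \text{ (population 2)},
\end{equation}
the latter whenever $y/\tau\in(-\eta_-,\eta_+)$. Define
\[
R_N(p)=(R_N^x(p),R_N^y(p))=\big(\av{\sigma^0\pi}_1,\av{\sigma^0\pi}_2,\av{\gamma\pi}_2\big),\qquad \pi=\pi(\zeta,p),
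\]
and let $\cE_N$ be the set of fixed points of $R_N$.

\begin{proposition}\label{p:ver}
The Nash equilibria are exactly the profiles $\pi(\zeta,p)$ with $p\in\cE_N$. Switching between two such profiles at a deterministic time gives a time-dependent Nash equilibrium.
\end{proposition}

\begin{proof}
Fix a constant profile and a player, and put $Y=X_T-H$. In an equilibrium her utility is finite. Indeed, a player of population 2 can choose her position so that $w=0$, and a player of population 1 has finite utility by Assumption \ref{a:type}.

When the utility is finite, define $\ud\mathbb Q/\ud\p\propto e^{-\delta Y}$. The coefficients of her own Brownian motion and of $W^0$ in $Y$ are $\rho\sigma\pi$ and $\sigma^0\pi-\lambda\cdot x$. The coefficient of the jump process of her asset is $-w/\delta$. Under $\mathbb Q$, the return of her asset is therefore a square integrable L\'evy process with mean rate
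\[
\mu-\delta\rho\sigma^2\pi-\delta\sigma^0(\sigma^0\pi-\lambda\cdot x)+\gamma\kappa'(w)=\delta s^2(\ell-\pi)+\gamma\kappa'(w),
\]
with $\kappa_1$ in population 1. The derivative of her utility in her constant position is a positive multiple of this rate. So \eqref{e:foc} is necessary.

Conversely, under \eqref{e:foc} the return is a $\mathbb Q$-martingale, and this remains true for a switched profile. A deviation changes $Y$ by $\rho$ times a stochastic integral with $\mathbb Q$-mean zero. By concavity of the utility, it yields no gain.
\end{proof}

By \eqref{e:grad},
\begin{equation}\label{e:jac}
DR_N=\begin{pmatrix}M&Je_2\\ b^\top&c\end{pmatrix},\qquad
\begin{aligned}
M_{kl}&=\av{\lambda_l\sigma^0\beta(1-q)}_k,& J&=\av{\lambda_2\sigma^0q/\gamma}_2,\\
b_l&=\av{\lambda_l\gamma\beta(1-q)}_2,& c&=\av{\lambda_2q}_2 .
\end{aligned}
\end{equation}
Only $J$ has an unbounded integrand. The matrix $M$ is nonnegative with row sums at most $\bar\lambda$. Hence $x=R_N^x(x,y)$ has a unique solution $x_N(y)$, and
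\begin{equation}\label{e:cone}
|x_N(y)|\le\frac{|R^x_N(0,y)|}{1-\bar\lambda}\le C\Big(1+|y|\sup_{y'}|J(0,y')|\Big).
\end{equation}
The points of $\cE_N$ correspond to the zeros of
\[
\Psi_N(y)=R_N^y(x_N(y),y)-y,
\]
and
\begin{equation}\label{e:der}
\Psi_N'=J\,b^\top(I-M)^{-1}e_2+c-1 .
\end{equation}
For one-sided jumps and $y\le0$, \eqref{e:bd} gives $|\sigma^0\pi|\le\bar\lambda|x|+C$. So $x_N(y)$ is bounded there, and
\begin{equation}\label{e:neg}
|\Psi_N(y)+y|\le C\qquad\text{for $y\le0$, uniformly in $N$ and in the types.}
\end{equation}

\subsection{Solution of the MFG}

The next assumption holds in the rest of the paper, except in Theorem \ref{thm:iff}.

\begin{assumption}\label{a:dens}
In population 2, given $\chi$, the loading $\gamma$ has a density $f(\cdot|\chi)\le C$ with $f(0|\chi)>0$ and $|f(\gamma|\chi)-f(0|\chi)|\le C|\gamma|$.
\end{assumption}

For example, $\gamma$ may be independent of $\chi$ and uniform or truncated Gaussian on an interval with $0$ in its interior. Some assets then gain from a common jump and others lose. Write $\pv\E_2[\,\cdot\,]=\lim_{u\downarrow0}\E_2[\,\cdot\,;|\gamma|>u]$. With $\rho=1$, put
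\[
R(p)=\big(\E_1[\sigma^0\pi],\ \pv\E_2[\sigma^0\pi],\ \E_2[\gamma\pi]\big).
\]

\begin{lemma}\label{l:canc}
In population 2, uniformly in $N$, in $\chi$ and in $p$ in a given cone,
\begin{equation}\label{e:canc}
|q(\chi,\gamma,p)-q(\chi,-\gamma,p)|\le C|\gamma|^{1-2\alpha}.
\end{equation}
The map $R$ is well defined and $C^1$. Its Jacobian is given by \eqref{e:jac} with expectations, a principal value being taken in $J$, and it is bounded on each cone.
\end{lemma}

\begin{proof}
Since $\kappa''$ is convex and $\kappa'(0)=0$, we have $|\kappa'(w)|\le|w|\max(\kappa''(0),\kappa''(w))$. As $\epsilon$ is bounded, $1+|A|\le C(1+|w|)(1+\epsilon\kappa''(w))$. Also $\partial_Aq=\epsilon\kappa'''/(1+\epsilon\kappa'')^3$. Assumption \ref{a:jump} now gives
\[
(1+|A|)|\partial_Aq|\le C\epsilon^{-\alpha}\frac{(\epsilon+\epsilon\kappa'')^{1+\alpha}}{(1+\epsilon\kappa'')^2}\le C|\gamma|^{-2\alpha}.
\]
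Changing the sign of $\gamma$ leaves $\epsilon$ unchanged and moves $A$ between the points $y/\tau\pm\delta\gamma\ell$. On a cone, $|\delta\ell|\le C_0(1+|y/\tau|)$. If $|\gamma|\le1/(2C_0)$, then $1+|A|\ge(1+|y/\tau|)/2$ between these points, and the mean value theorem gives \eqref{e:canc}. For larger $|\gamma|$ the bound is trivial.

Pairing $\gamma$ with $-\gamma$, we obtain
\begin{equation}\label{e:pair}
\E_2\Big[\frac{\lambda_2\sigma^0q}{\gamma};|\gamma|>u\Big]=\E_2\int_u^\infty\lambda_2\sigma^0\,\frac{(qf)(\gamma)-(qf)(-\gamma)}{\gamma}\,\ud\gamma .
\end{equation}
The integrand is dominated by the integrable function $C\gamma^{-2\alpha}\one_{\{\gamma\le\bar\gamma\}}$. So the gradients of the truncated expectations converge uniformly on cones. Their values at $p=0$ converge by \eqref{e:bd}. This proves the remaining claims.
\end{proof}

Let $\cM$ be the set of exposures of MFE. Put $r(y)=|y|/\eta_\pm$ for $\pm y\ge0$, with $|y|/\infty=0$.

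\begin{proposition}\label{p:mfe}
Every point of $\cM$ is a fixed point of $R$ with $r(y)\le\tau_*$. Every fixed point of $R$ with $r(y)<\tau_*$ belongs to $\cM$.
\end{proposition}

\begin{proof}
The proof of Proposition \ref{p:ver}, with $\rho=1$, shows that the MFE correspond to the fixed points for which $\E_2|\pi|<\infty$. If $r(y)<\tau_*$, then $\pi$ is bounded by \eqref{e:bd}. If $r(y)>\tau_*$, then with positive probability $y/\tau$ has positive distance from $(-\eta_-,\eta_+)$. This distance is a lower bound for $|\delta\gamma\pi|=|y/\tau-w|$. Since $f(0|\chi)>0$, it follows that $\E_2|\pi|=\infty$.
\end{proof}

For $z\in\R$, let $x(y,z)$ solve $x=R^x(x,y)+ze_2$. Define the $C^1$ functions
\[
G(y,z)=R^y(x(y,z),y)-y,\qquad \Psi(y)=G(y,0).
\]
Then
\begin{equation}\label{e:G}
G_z=b^\top(I-M)^{-1}e_2,\qquad G_y=JG_z+c-1 .
\end{equation}
As in \eqref{e:cone}, $|x(y,z)|\le C(1+|y|+|z|)$. For one-sided jumps, \eqref{e:neg} also holds for $\Psi$.

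We next describe $R$ at large exposures. For $\xi\in\R^2$, put $d=\gamma\beta\,\lambda\cdot\xi$ with $\rho=1$, and
\begin{equation}\label{e:rec}
\Phi(\xi)=\Big(\E_1\Big[\frac{\sigma^0\max(d,0)}{\gamma}\Big],\ \pv\E_2\Big[\frac{\sigma^0\max(d,\lambda_2)}{\gamma}\Big]\Big),\qquad \phi(\xi)=\E_2[\max(d,\lambda_2)] .
\end{equation}
The integrands in $\Phi$ are nondecreasing in $\lambda\cdot\xi$, with slope at most one. So $\Phi$ is nondecreasing and $\bar\lambda$-Lipschitz. Let $\xi(z)$ be the solution of $\xi=\Phi(\xi)+ze_2$, and put $h(z)=\phi(\xi(z))-1$.

\begin{lemma}\label{l:h}
The continuous function $h$ has exactly two zeros $z_-<z_+$. It is negative between them and positive outside. Moreover, $\pm\xi_1(z_\pm)\ge0$ and $\pm\xi_2(z_\pm)>0$.
\end{lemma}

\begin{proof}
Since $\Phi_1$ is positively homogeneous, the equation $\xi_1=\Phi_1(\xi)$ gives $\xi_1=\omega_\pm\xi_2$ for $\pm\xi_2\ge0$, with constants $\omega_\pm\in[0,1)$. Along this curve, $z=\xi_2-\Phi_2(\xi)$ is an increasing homeomorphism of $\xi_2$. On each of the two half-lines, $\phi$ is convex and starts at $\E_2\lambda_2<1$. It tends to infinity because $\gamma\beta$ takes both signs. Hence it crosses the level $1$ exactly once on each half-line.
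\end{proof}

\begin{lemma}\label{l:far}
Let $|y|\to\infty$ and $x/y\to\xi$.
\begin{enumerate}[label=(\alph*)]
\item If the jumps are one-sided and $y\to+\infty$, then both $DR(p)(\xi,1)$ and $R(p)/y$ tend to $(\Phi(\xi),\phi(\xi))$. Also $b_l\to b_l^\infty(\xi):=\E_2[\lambda_l\gamma\beta;d>\lambda_2]$.
\item If the jumps are two-sided, then $R^y(p)/y\to\E_2\lambda_2$.
\end{enumerate}
Consequently, if $z/y\to z_0$, then $G(y,z)/y$ tends to $h(z_0)$ in case (a), and to $\E_2\lambda_2-1$ in case (b).
\end{lemma}

\begin{proof}
In population 2, $A/y\to\delta(\lambda_2-d)$, which is nonzero a.s. Thus $q\to\one_{\{d<\lambda_2\}}$ in case (a), and $q\to1$ in case (b). In population 1 and case (a), $q\to\one_{\{d<0\}}$ on $\{d\ne0\}$. By \eqref{e:grad}, the product $\gamma\,\nabla_p\pi\cdot(\xi,1)$ equals $d(1-q)$ in population 1, and $d(1-q)+\lambda_2q$ in population 2. In case (a) these tend to $\max(d,0)$ and $\max(d,\lambda_2)$. In case (b) the second tends to $\lambda_2$. Dominated convergence, with \eqref{e:pair} for $J$, gives the limits of the derivatives. The limits of the values follow from
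\begin{equation}\label{e:seg}
R(p)=R(0)+\int_0^1DR(up)\,p\,\ud u ,
\end{equation}
because $DR$ is bounded on cones. Finally, $x(y,z)/y$ is bounded, and in case (a) each of its limit points solves $\xi=\Phi(\xi)+z_0e_2$.
\end{proof}

We speak of the \emph{escaping case} if the jumps are one-sided and $\eta_+=\infty$, and of the \emph{tight case} otherwise. Unit jumps belong to the escaping case.

\begin{assumption}\label{a:nd}
Every zero of $\Psi$ with $r(y)\le\tau_*$ satisfies $r(y)<\tau_*$ and $\Psi'(y)\ne0$. In the escaping case, $z_-$ and $z_+$ are nonzero.
\end{assumption}

\begin{theorem}\label{thm:weak}
Let Assumptions \ref{a:jump}--\ref{a:dens} hold, and replace $\lambda$ by $\theta\lambda$ in both populations. For all sufficiently small $\theta>0$, there is exactly one MFE and Assumption \ref{a:nd} holds.
\end{theorem}

\begin{proof}
The map $R(p)$ becomes $R(\theta p)$. For $\theta\le1$, the graphs of $x(\cdot,0)$ lie in one cone, and on that cone the Jacobian is $O(\theta)$. By \eqref{e:G}, $\Psi'\le-1/2$ on $\R$ for small $\theta$. So $\Psi$ has exactly one zero. It stays bounded as $\theta\to0$, while $\tau_*$ becomes $\tau_*/\theta$. Proposition \ref{p:mfe} gives the unique MFE. For one-sided jumps, $h(0)=\lim_{y\to\infty}\Psi(y)/y<0$, so $z_-<0<z_+$.
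\end{proof}

\section{Finite Population Game with Random Types}\label{s:fin}

In this section we approximate $R_N$ and its Jacobian. The players of population 2 with $|\gamma|$ of order $1/N$ produce a random term in the limit.

\subsection{The Cauchy process}

Let $\Pi=\{(\chi_j,g_j)\}$ be a Poisson point process with intensity $f(0|\chi)\,\p(\ud\chi)\,\ud g$, where $g\in\R$ and $\chi$ has the law of population 2. Let $\cT=\{\tau_j\}$ be the set of its thresholds. Then $\cT$ is countable and bounded, and $\inf\cT=\tau_*$ a.s. For $r\in[0,\infty]$ put
\[
S_n(r)=\sum_{|g_j|\le16^n,\ \tau_j\le r}\frac{\lambda_{2,j}\sigma^0_j}{g_j}.
\]
The process $S_{n+1}-S_n$ has independent symmetric increments and total variance $O(16^{-n})$. By Doob's inequality and the Borel--Cantelli lemma, $S_n$ converges uniformly a.s. The limit $S$ is bounded, continuous off $\cT$, and has independent increments. Write $\varpi=3.14\ldots$, since $\pi$ denotes strategies. The identity $\int_\R(1-\cos(a/g))\,\ud g=\varpi|a|$ gives
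\[
\E e^{iuS(r)}=e^{-m(r)|u|},\qquad m(r)=\varpi\,\E_2\big[f(0|\chi)\lambda_2|\sigma^0|;\tau\le r\big].
\]
Thus $S$ is a Cauchy process run with the deterministic clock $m$. Define
\[
Z(r)=\int_0^rS(u)\,\ud u,\qquad \bar S(r)=\int_0^1S(ur)\,\ud u .
\]
The running average $\bar S$ equals $Z(r)/r$ for $0<r<\infty$. It is continuous on $[0,\infty]$, vanishes on $[0,\tau_*]$, and satisfies $\bar S(\infty)=S(\infty)$. For $r>\tau_*$ it has a nondegenerate Cauchy law.

\begin{lemma}\label{l:trans}
Let $\varphi$ be a deterministic $C^1$ function on an open interval. Almost surely, every solution $r>\tau_*$ of $Z(r)=\varphi(r)$ satisfies $r\notin\cT$ and $S(r)\ne\varphi'(r)$.
\end{lemma}

\begin{proof}
Call a solution bad if the conclusion fails. Fix a configuration for which $S_n$ converges uniformly, and add a point $(\chi,g)$. This adds $\tau$ to $\cT$ and $a(r-\tau)_+$ to $Z(r)$, where $a=\lambda_2\sigma^0/g$. For $r>\tau$, the new equation reads
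\[
a=\psi(r):=\frac{\varphi(r)-Z(r)}{r-\tau}.
\]
Such a solution is bad only if $r\in\cT$ or $\psi'(r)=0$. Since $\psi$ is locally Lipschitz, it maps $\cT\cup\{\psi'=0\}$ to a Lebesgue null set. So for almost every $g$ there is no bad solution to the right of $\tau$.

The Mecke formula \cite[Theorem 4.1]{LP} states that $\E\sum_{v\in\Pi}F(v,\Pi)$ equals the integral of $\E F(v,\Pi\cup\{v\})$ against the intensity, for $F\ge0$. It follows that a.s.\ no $\tau_j$ has a bad solution to its right. As $\inf\cT=\tau_*$, the lemma follows.
\end{proof}

\subsection{Approximation of the equilibrium map}

Put $F_{N,n}=\lambda_2\sigma^0\gamma^{-1}\one_{\{|\gamma|>16^n/N\}}$.

\begin{lemma}\label{l:coup}
The process $\Pi$ and, for each $N$, a copy of the types of the $N$th game can be constructed on one space so that the following holds. For each $\Gamma>0$ there are events $\Omega_N(\Gamma)$, with $\liminf_N\p(\Omega_N(\Gamma))\ge1-C/\Gamma$, on which:
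\begin{enumerate}[label=(\roman*)]
\item both empirical type distributions are within a deterministic $o(1)$ of their laws in the Prokhorov metric;
\item the types of population 2 with $|\gamma|\le N^{-3/4}$ are exactly the $(\chi_j,g_j/N)$ with $|g_j|\le N^{1/4}$;
\item $\Delta_{N,n}:=\sup_{p\in\R^3}|\av{F_{N,n}q}_2-\E_2[F_{N,n}q]|\le\Gamma2^{-n}$ for all $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) holds with probability tending to one by the law of large numbers.

For (ii), each of the $N$ points $(\chi,N\gamma)$ falls in $\{|g|\le N^{1/4}\}$ with probability $O(N^{-3/4})$. The points in this window are therefore within total variation $O(N^{-1/2})$ of a Poisson process with intensity $f(g/N|\chi)\p(\ud\chi)\ud g$. By Assumption \ref{a:dens}, this intensity differs from that of $\Pi$ on the window by a measure of total variation $O(N^{-1/2})$. We use a maximal coupling for each $N$, conditionally independently given $\Pi$.

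For (iii), we use the maximal inequality \cite[Theorems 2.6.7 and 2.14.1]{VW}. For a pointwise separable VC-subgraph class with envelope $F$, it bounds the expected supremum of the centered empirical mean by $CN^{-1/2}\|F\|_{L^2}$, where $C$ depends only on the VC index.

Since $\kappa''$ is convex and $w$ increases with $A$, the subgraph $\{(\zeta,u):u<q(\zeta,p)\}$ has the form
\[
\{A(\zeta,p)<A_-(\zeta,u)\}\cup\{A(\zeta,p)>A_+(\zeta,u)\},
\]
where $A_\pm\in[-\infty,\infty]$ do not depend on $p$. As $A$ is affine in $p\in\R^3$, these sets form a VC class with an absolute bound on the index. Multiplication by the fixed function $F_{N,n}$ preserves this property \cite[Lemmas 2.6.15--2.6.18]{VW}. Separability follows from continuity in $p$. Since $\E_2F_{N,n}^2\le CN16^{-n}$, we get $\E\Delta_{N,n}\le C4^{-n}$. Now apply Markov's inequality to $\sum_n2^n\Delta_{N,n}$.
\end{proof}

A \emph{good sequence} is an outcome together with an infinite set of indices $N$ for which $\Omega_N(\Gamma)$ occurs, with $\Gamma$ fixed. We discard null sets of $\Pi$ as needed. A subsequence of a good sequence is good.

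For large $N$, let $a_N=a_N^+>0$ solve $\kappa''(a_N)=N^2$. For two-sided jumps let $a_N^->0$ solve $\kappa''(-a_N^-)=N^2$, and for one-sided jumps let $a_N^-=\infty$. Then $a_N^\pm\to\eta_\pm$. For unit jumps, $a_N\sim2\log N$. Put $r_N(y)=|y|/a_N^\pm$ for $\pm y\ge0$.

\begin{lemma}\label{l:act}
Fix $\chi$ and $g\ne0$. If $p_N$ stays in a cone and $r_N(y_N)\to r\in[0,\infty]\setminus\{\tau\}$, then $q(\chi,g/N,p_N)\to\one_{\{\tau<r\}}$.
\end{lemma}

\begin{proof}
Here $\epsilon\asymp N^{-2}$ and $A=y_N/\tau+O((1+|y_N|)/N)$. We may assume that $y_N$ has a constant sign. If $y_N\le0$ and the jumps are one-sided, then $r=0$ and $w\le o(1)$. So $\kappa''(w)$ is bounded and $q\to0$.

In the other cases we may assume $y_N\ge0$ by symmetry, so that $A/a_N\to r/\tau$. For every $u\in(0,1)$,
\begin{equation}\label{e:rv}
\kappa''(ua)/\kappa''(a)\to0\qquad\text{as }a\uparrow\eta_+ .
\end{equation}
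If $\eta_+<\infty$, this holds because the numerator is bounded. If $\eta_+=\infty$, it holds because $\log\kappa''$ is convex and tends to infinity.

If $r<\tau$, then $-o(1)\le w\le ua_N$ for some $u<1$. By \eqref{e:rv} and convexity, $\epsilon\kappa''(w)\to0$, so $q\to0$.

Let $r>\tau$, and suppose that $\epsilon\kappa''(w)$ is bounded along a subsequence. Then $\limsup w/a_N\le1$. This is clear if $\eta_+<\infty$, and follows from \eqref{e:rv} otherwise. Splitting $\kappa'(w)=\int_0^w\kappa''$ at $ua_N$ gives
\[
\epsilon\kappa'(w)\le o(a_N)+C(w-ua_N)_+ ,
\]
with $C$ independent of $u$. Letting $u\uparrow1$ in \eqref{e:w}, we get $\limsup A/a_N\le1$, a contradiction. Hence $q\to1$.
\end{proof}

Define the random function
\[
\widehat\Psi(y)=G\big(y,\,y\bar S(r(y))\big).
\]

\begin{proposition}\label{p:app}
Along a good sequence, let $y_N\in\R$ satisfy $r_N(y_N)\to r\in[0,\infty]$, and put $p_N=(x_N(y_N),y_N)$. Then $p_N$ stays in a cone, $DR_N(p_N)$ is bounded, and the following hold.
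\begin{enumerate}[label=(\alph*)]
\item Let $y_N\to y\in\R$, so that $r=r(y)$. Then $p_N\to p=(x(y,y\bar S(r)),y)$ and $\Psi_N(y_N)\to\widehat\Psi(y)$. The entries $M,b,c$ of $DR_N(p_N)$ converge to those of $DR(p)$. If $r\notin\cT$, the entry $J$ converges to $J(p)+S(r)$, where $J(p)$ is the entry of $DR(p)$.
\item Let the jumps be one-sided and $y_N\to\infty$. Then $x_N(y_N)/y_N\to\xi=\xi(\bar S(r))$, $\Psi_N(y_N)/y_N\to h(\bar S(r))$ and $b\to b^\infty(\xi)$. If $r\notin\cT$, then
\begin{equation}\label{e:euler}
DR_N(p_N)(\xi,1)\to\big(\Phi(\xi)+S(r)e_2,\ \phi(\xi)\big).
\end{equation}
\item If $y_N\to-\infty$, or if $y_N\to\infty$ and the jumps are two-sided, then $\Psi_N(y_N)/y_N$ has a negative limit.
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $n$ and large $N$, Lemma \ref{l:coup} gives, at every $p$,
\begin{equation}\label{e:split}
\Big|J-\sum_{|g_j|\le16^n}\frac{\lambda_{2,j}\sigma_j^0}{g_j}\,q(\chi_j,g_j/N,p)-\E_2[F_{N,n}q]\Big|\le\Gamma2^{-n}.
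\end{equation}
Take $n=1$ and use \eqref{e:pair}. This shows that $DR_N$ is bounded on each cone, uniformly in $N$. By \eqref{e:cone}, the graphs of the $x_N$ lie in one cone.

For the moment let $p_N$ be any sequence in a cone with $r_N(y_N)\to r$. Suppose that either $p_N\to p$, or $|y_N|\to\infty$ and $p_N/y_N\to(\xi,1)$.

To treat $M,b,c$, we use the following consequence of Lemma \ref{l:coup}(i) and Skorokhod's representation. If $\psi_N$ are uniformly bounded, and if for almost every $\zeta$ we have $\psi_N(\zeta_N)\to\psi(\zeta)$ whenever $\zeta_N\to\zeta$, then $\av{\psi_N}_k\to\E_k\psi$. When $p_N\to p$, this applies because $q$ is continuous on $\{\gamma\ne0\}$. When $|y_N|\to\infty$, it applies to the pointwise limits in the proof of Lemma \ref{l:far}, which remain valid along $\zeta_N\to\zeta$. In particular, $d(1-q)\to0$ on $\{d=0\}$ in population 1. So $b$ and $c$, and also $M\xi$ in case (b), have the same limits as for $R$.

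To treat $J$, let $r\notin\cT$. By Lemma \ref{l:act}, the sum in \eqref{e:split} tends to $S_n(r)$. By \eqref{e:pair} and dominated convergence, the expectation in \eqref{e:split} has the same limit as the entry $J$ of $DR(p_N)$. Letting $n\to\infty$, we see that the limit of the entry $J$ of $DR_N(p_N)$ exceeds this limit by $S(r)$.

Now apply \eqref{e:seg} to $R_N$. We have $R_N(0)\to R(0)$ by \eqref{e:bd}, and $ur\notin\cT$ for almost every $u\in(0,1)$. Bounded convergence gives
\[
R_N(p_N)\to R(p)+y\bar S(r)e_2\quad\text{in case (a)},\qquad
\frac{R_N(p_N)}{y_N}\to\big(\Phi(\xi)+\bar S(r)e_2,\phi(\xi)\big)\quad\text{in case (b)}.
\]
For two-sided jumps and $|y_N|\to\infty$, it gives $R_N^y(p_N)/y_N\to\E_2\lambda_2$.

Finally take $p_N=(x_N(y_N),y_N)$. In case (a), every limit point of $x_N(y_N)$ solves $x=R^x(x,y)+y\bar S(r)e_2$. In case (b), every limit point of $x_N(y_N)/y_N$ solves $\xi=\Phi(\xi)+\bar S(r)e_2$. These equations have unique solutions, which proves (a) and (b). Part (c) follows from the two-sided limit above and from \eqref{e:neg}.
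\end{proof}

\section{Limit of the $N_1+N_2$-Player Game}\label{s:lim}

For random subsets of $\R^3$ we write $\mathcal B_N\Rightarrow\mathcal B$ if $\mathcal B$ is a.s.\ finite and there is a coupling with two properties. First, $\p(\#\mathcal B_N=\#\mathcal B)\to1$. Second, when both sets are ordered by their last coordinate, the largest distance between corresponding points tends to zero in probability.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:jump}--\ref{a:nd} hold.
\begin{enumerate}[label=(\roman*)]
\item In the tight case,
\[
\cE_N\Rightarrow\cE:=\big\{p\in\R^3:\ p=R(p)+y\,\bar S(r(y))\,e_2\big\}.
\]
The points of $\cE$ with $r(y)\le\tau_*$ form the set $\cM$. In particular, $\cE_N\Rightarrow\cM$ for two-sided jumps with $\eta_-=\eta_+=\infty$.
\item In the escaping case, let $\cE_N'$ consist of the points of $\cE_N$ with $y\le\sqrt{a_N}$, and let $\cE_N''$ consist of the others. Then $\cE_N'\Rightarrow\cM$, and
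\[
a_N^{-1}\cE_N''\Rightarrow\cA:=\big\{r\,(\xi(z),1):\ 0<r<\infty,\ z\in\{z_-,z_+\},\ \bar S(r)=z\big\}.
\]
For the last convergence, the only part of Assumption \ref{a:nd} needed is $z_\pm\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Steps 1--3 we work along a good sequence.

\emph{Step 1: bounded equilibria.} We claim that at each zero $y$ of $\widehat\Psi$, the derivative $\widehat\Psi'(y)$ exists and is nonzero, and that $\Psi_N'(y_N)\to\widehat\Psi'(y)$ whenever $y_N\to y$.

If $r(y)\le\tau_*$, then $\Psi(y)=0$. By Assumption \ref{a:nd}, $r(y)<\tau_*$ and $\Psi'(y)\ne0$. So $\widehat\Psi=\Psi$ near $y$, and the claim follows from \eqref{e:der} and Proposition \ref{p:app}(a). By Proposition \ref{p:mfe}, these zeros correspond exactly to $\cM$.

Let $r(y)>\tau_*$. The function $y\bar S(r(y))=\pm\eta_\pm Z(r(y))$ is Lipschitz, and its derivative is $S(r(y))$ where $r(y)\notin\cT$. Consider the point $(y,y\bar S(r(y)))$ of the set $\{G=0\}$.

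Suppose that $G_z=0$ at this point. Then $\widehat\Psi'(y)=c-1<0$ by \eqref{e:G}. In \eqref{e:der}, the factor $J$ is bounded and the factor $b^\top(I-M)^{-1}e_2$ tends to zero. The claim follows.

Suppose that $G_z\ne0$. By the implicit function theorem, $\{G=0,\,G_z\ne0\}$ is a countable union of deterministic $C^1$ graphs over the $y$-axis, with slope $-G_y/G_z$. Apply Lemma \ref{l:trans} to each graph, rescaled by $\pm\eta_\pm$. Outside a null set, we get $r(y)\notin\cT$ and
\[
\widehat\Psi'(y)=G_y+S(r(y))G_z\ne0 .
\]
By Proposition \ref{p:app}(a), \eqref{e:der} and \eqref{e:G}, this is also the limit of $\Psi_N'(y_N)$. The claim is proved.

By the claim, each zero $y$ is isolated, and it has a neighborhood on which $\Psi_N$ is strictly monotone for large $N$. Since $\widehat\Psi$ changes sign at $y$, this neighborhood contains exactly one zero of $\Psi_N$ for large $N$, and that zero tends to $y$. Conversely, every finite limit point of zeros of $\Psi_N$ is a zero of $\widehat\Psi$. The $x$-coordinates converge by Proposition \ref{p:app}(a).

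\emph{Step 2: the tight case.} By Proposition \ref{p:app}(c), zeros of $\Psi_N$ can diverge only to $+\infty$, and only for one-sided jumps. In that case $\eta_+<\infty$, so $r=\infty$, and Proposition \ref{p:app}(b) would give $h(S(\infty))=0$. This event has probability zero. Likewise, Lemma \ref{l:far} and \eqref{e:neg} show that the zeros of $\widehat\Psi$ are bounded. Being closed and isolated, they form a finite set. Step 1 now matches $\cE_N$ with $\cE$.

\emph{Step 3: the escaping case.} Here $r(y)\equiv0$, $\widehat\Psi=\Psi$ and $h(0)\ne0$. As in Step 2, $\cM$ is finite. By Proposition \ref{p:app}(b) and (c), no sequence of zeros with $y_N\le\sqrt{a_N}$ diverges. Step 1 therefore matches $\cE_N'$ with $\cM$.

For zeros $y_N>\sqrt{a_N}$, each limit point $r\in[0,\infty]$ of $y_N/a_N$ satisfies $\bar S(r)\in\{z_-,z_+\}$. This excludes $r\le\tau_*$, and a.s.\ it excludes $r=\infty$.

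Conversely, let $\bar S(r)=z_\pm$. Lemma \ref{l:trans} with $\varphi(r)=z_\pm r$ gives $r\notin\cT$ and
\[
\bar S'(r)=(S(r)-z_\pm)/r\ne0 .
\]
So there are finitely many such $r$, and $h\circ\bar S$ changes sign at each of them. By Proposition \ref{p:app}(b), there are zeros $y_N$ with $y_N/a_N\to r$, and the corresponding $p_N/a_N$ tend to $r(\xi,1)$, where $\xi=\xi(z_\pm)$.

To see that there is only one such zero, take any $y_N$ with $y_N/a_N\to r$. Let $M,J,b,c$ be the entries of a limit point of $DR_N(p_N)$. Since $\Phi(\xi)=\xi-z_\pm e_2$ and $\phi(\xi)=1$, relation \eqref{e:euler} reads
\[
Je_2=(I-M)\xi+(S(r)-z_\pm)e_2,\qquad b^\top\xi+c=1 .
\]
By \eqref{e:der}, the corresponding limit point of $\Psi_N'(y_N)$ is
\begin{equation}\label{e:sign}
(S(r)-z_\pm)\,b^\top(I-M)^{-1}e_2 .
\end{equation}
The vector $(I-M)^{-1}e_2$ is at least $e_2$ in each coordinate. The event $\{d>\lambda_2\}$ has positive probability, because $\phi(\xi)=1>\E_2\lambda_2$. On this event $\pm\gamma\beta>0$, by Lemma \ref{l:h}. Hence $b=b^\infty(\xi)$ satisfies $\pm b_1\ge0$ and $\pm b_2>0$, and \eqref{e:sign} is nonzero. By Rolle's theorem, two distinct rescaled zeros cannot both tend to $r$. This matches $a_N^{-1}\cE_N''$ with $\cA$.

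\emph{Step 4: convergence in probability.} Fix one of the asserted convergences and a number $u>0$. Let $B_N$ be the event that the cardinalities differ, or that two corresponding points are more than $u$ apart. Suppose that $\limsup\p(B_N)>0$. Then $\limsup\p(B_N\cap\Omega_N(\Gamma))>0$ for large $\Gamma$. With positive probability, these events occur infinitely often. This gives a good sequence along which the convergence fails, contrary to Steps 1--3.
\end{proof}

\section{Discussion of the Impact of Poisson Common Noise}\label{s:disc}

\subsection{Equilibria that the MFG does not capture}

Call the points of $\cE\setminus\cM$ in the tight case, and of $\cA$ in the escaping case, \emph{anomalous}. Each has a parameter $r>\tau_*$, namely $r(y)$ or its last coordinate, respectively. Since $\bar S(r)$ has a density, any given point of $\R^3$ is anomalous with probability zero. If $\mathfrak n$ is the number of anomalous points, Theorem \ref{thm:main} gives
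\[
\#\cE_N\longrightarrow\#\cM+\mathfrak n\qquad\text{in distribution.}
\]

\begin{theorem}\label{thm:fail}
Let Assumptions \ref{a:jump}--\ref{a:nd} hold.
\begin{enumerate}[label=(\roman*)]
\item If the jumps are one-sided, then $\p(\mathfrak n\ge1)>0$. This applies in particular for all small $\theta$ in Theorem \ref{thm:weak}, where the MFE is unique.
\item In the escaping case, suppose that the law of $\tau$ has infinite support. Then $\p(\mathfrak n\ge n)>0$ for every $n$, and $\limsup_N\#\cE_N=\infty$ almost surely.
\item Under the coupling of Lemma \ref{l:coup}, consider the equilibria that correspond to an anomalous point with parameter $r$. The position $\pi_j$ of the player of type $(\chi_j,g_j/N)$ satisfies
\[
\frac{\pi_j}{Ny_N}\longrightarrow\frac{\lambda_{2,j}}{g_j}\Big(1-\frac{\tau_j}{r}\Big)_+\qquad\text{in probability.}
\]
The limit is nonzero for infinitely many $j$.
\end{enumerate}
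\end{theorem}

\begin{proof}
(i) In the escaping case, $\bar S$ reaches $z_+$ on the event $\{S(\infty)/z_+>1\}$, which has positive probability. If $\eta_+<\infty$, the number $\widehat\Psi(\eta_+\tau_*)=\Psi(\eta_+\tau_*)$ is deterministic, and it is nonzero by Assumption \ref{a:nd}. Also $\widehat\Psi(y)/y\to h(S(\infty))$ as $y\to\infty$. By Lemma \ref{l:h}, this limit has the opposite sign with positive probability. Then $\widehat\Psi$ has a zero beyond $\eta_+\tau_*$.

(ii) Choose $0=r_0<\dots<r_{n+1}$ with $\p(r_{i-1}<\tau<r_i)>0$ for each $i$. The points of $\Pi$ with $\tau_j\le r_{i-1}$ determine $Z$ on $[0,r_{i-1}]$. Given these points, $Z(r_i)$ has a shifted nondegenerate Cauchy law. So the numbers $\bar S(r_i)-z_+$, $1\le i\le n+1$, alternate in sign with positive probability. On that event $\mathfrak n\ge n$.

For the original sequences of types, the event that $\#\cE_N\ge n$ infinitely often thus has positive probability. It is invariant under finite permutations of the i.i.d.\ pairs of types. By the Hewitt--Savage law it has probability one.

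(iii) Along a good sequence, integrate \eqref{e:grad} from $0$ to $p_N$. This gives
\[
\frac{\pi_j}{Ny_N}=\frac{\lambda_{2,j}}{g_j}\int_0^1q(\chi_j,g_j/N,up_N)\,\ud u+O(1/N).
\]
Apply Lemma \ref{l:act}, and conclude as in Step 4 above. Since $\Pi$ has infinite intensity on $\{\tau<r'\}$ for each $r'>\tau_*$, infinitely many $\tau_j$ lie below $r$.
\end{proof}

By (iii), the Brownian motion of a single player enters the average wealth of population 2 with a volatility $\sigma_j|\pi_j|/N$ of order $|y_N|$. In an anomalous equilibrium, idiosyncratic noise is therefore a source of aggregate risk. Small idiosyncratic jump loadings have no such effect, because $|\pi|\le|\ell|$ in population 1.

In the escaping case the anomalous exposures diverge. They nevertheless produce finite limits of wealth that differ from the MFE wealth.

\begin{corollary}
In the escaping case, let Assumptions \ref{a:jump}--\ref{a:nd} hold and let $p^*\in\cM$. For almost every sequence of types there is a subsequence of games with the following property. For each $\vartheta>0$ there are deterministic, time-dependent Nash equilibria in which the terminal wealth of each fixed player of population 2 converges in law to
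\[
X_T^*+\vartheta\,s\,\gamma^{-1}\max(d,\lambda_2)\,\mathcal G .
\]
Here $X_T^*$ is her wealth in the MFE $p^*$, the variable $\mathcal G$ is an independent standard normal, $\rho=1$, and $d$ is evaluated at $\xi(z_+)$.
\end{corollary}

\begin{proof}
For each $n$, consider the event that $\cE_N$ contains a point within $1/n$ of $p^*$, and also a point $\hat p_N$ with $\hat y_N>n$ and $|\hat x_N/\hat y_N-\xi(z_+)|<1/n$. By Theorem \ref{thm:main} and the proof of Theorem \ref{thm:fail}(i), its probability has a positive lower limit. By the Hewitt--Savage law it occurs infinitely often a.s. Take a diagonal subsequence.

Play $\hat p_N$ until time $\vartheta^2/\hat y_N^2$, and the other equilibrium afterwards. This is a Nash equilibrium by Proposition \ref{p:ver}. As in Lemma \ref{l:far}, the first position divided by $\hat y_N$ tends to $\max(d,\lambda_2)/\gamma$. On the first interval, the drift and the compensator contribute $O(1/\hat y_N)$, and a jump occurs with vanishing probability. The Brownian increment gives the normal term. The gain on the second interval is independent of it and tends to $X_T^*$.
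\end{proof}

\subsection{A criterion for uniqueness and convergence}

We now drop Assumptions \ref{a:dens} and \ref{a:nd}.

\begin{theorem}\label{thm:iff}
Let Assumptions \ref{a:jump} and \ref{a:type} hold with one-sided jumps, and replace $\lambda$ by $\theta\lambda$. For all sufficiently small $\theta>0$,
\[
\p\big(\#\cE_N=1\text{ for all large }N\big)=
\begin{cases}1,&\E_2|\gamma|^{-1}<\infty,\\ 0,&\E_2|\gamma|^{-1}=\infty.\end{cases}
\]
In the first case the MFE is unique, and the Nash exposure converges to its exposure almost surely.
\end{theorem}

\begin{proof}
By \eqref{e:bd}, there is a $K$ such that, for small $\theta$, all positions are uniformly bounded on the cube $\{|p|\le K\}$ and every $R_N$ maps this cube into its interior. Thus $\Psi_N(-K)>0>\Psi_N(K)$, and $R_N$ has a fixed point in the cube.

Suppose that $\E_2|\gamma|^{-1}<\infty$. Then $R$ is defined by ordinary expectations and is $C^1$. We have $b,c=O(\theta)$ and $|J|\le C\theta\av{|\gamma|^{-1}}_2$ everywhere. For small $\theta$, \eqref{e:der} and the strong law give $\Psi_N'\le-1/2$ on $\R$ for all large $N$, a.s. Likewise $\Psi'\le-1/2$. So both fixed points are unique, and they lie in the cube. There the integrands are bounded, so $R_N\to R$ uniformly a.s., by the continuous mapping argument in the proof of Proposition \ref{p:app}. Hence the fixed points converge.

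Suppose that $\E_2|\gamma|^{-1}=\infty$. By the converse of the strong law, $V_N=\av{\lambda_2\sigma^0/\gamma}_2$ is a.s.\ unbounded. Assume that $V_N\to\infty$ along a subsequence; the other sign is symmetric. Then $\gamma\sigma^0>0$ with positive probability, so $\av{\lambda_2(\gamma\beta)_+}_2$ has a positive limit.

Let $\Phi_N,\phi_N$ be defined by \eqref{e:rec}, with empirical averages and with the $\beta$ of the finite game. For fixed $N$, the proof of Lemma \ref{l:far} applies to these finite sums. It gives $\Psi_N(y)/y\to\phi_N(\xi)-1$ as $y\to\infty$, where $\xi=\Phi_N(\xi)$. As in Lemma \ref{l:h}, $\xi_1=\omega\xi_2$ with $0\le\omega<1$. Since $\Phi_{N,2}(0)=V_N$, we have $|\xi_2-V_N|\le\bar\lambda|\xi_2|$, and so $\xi_2\ge V_N/2$. Therefore
\[
\phi_N(\xi)\ge\tfrac12V_N\av{\lambda_2(\gamma\beta)_+}_2>1
\]
for large $N$ in the subsequence. For these $N$, the function $\Psi_N$ has a second zero in $(K,\infty)$.
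\end{proof}

\subsection{Explicit examples}

In the following examples the jumps are one-sided, and $\chi$ is deterministic in population 2, with $\lambda_1=0$ and $\sigma^0>0$. Let $\varrho=(\sigma^0)^2/(\sigma^2+(\sigma^0)^2)$ be the common share of the Brownian variance. Then $\bar S(r)=S(\infty)(1-\tau/r)_+$.

\begin{example}[The probability of an escaping equilibrium]\label{ex:1}
Let $\gamma=\bar\gamma U$, with $U$ uniform on $[-1,1]$. By symmetry, $z_-=-z_+<0$. With $v=\bar\gamma\beta\xi_2>1$, the equation $\phi(\xi)=1$ becomes $\lambda_2\E\max(vU,1)=\lambda_2(v+1)^2/(4v)=1$. Hence
\[
v=\frac{1+\sqrt{1-\lambda_2}}{1-\sqrt{1-\lambda_2}},\qquad
z_+=\frac{\sigma^0v}{\bar\gamma\varrho}-\frac{\sigma^0\lambda_2}{2\bar\gamma}(v-1-\log v),\qquad m(\infty)=\frac{\varpi\sigma^0\lambda_2}{2\bar\gamma}.
\]
In the escaping case, $\cA$ has one point if $|S(\infty)|>z_+$, and is empty otherwise. By Theorem \ref{thm:main}(ii),
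\begin{equation}\label{e:prob}
\lim_{N\to\infty}\p(\cE_N''\ne\emptyset)=\mathfrak p:=\frac2\varpi\arctan\frac{\varpi}{2v/(\lambda_2\varrho)-v+1+\log v}.
\end{equation}
This does not depend on $\bar\gamma$, $\nu$, $\delta$ or $\mu$. It stays the same for arbitrarily small and rare jumps. For $\varrho=1/2$ and $\lambda_2=0.2$, $0.5$, $0.75$, $0.96$, it is about $0.006$, $0.046$, $0.131$, $0.300$.
\end{example}

\begin{example}[Nash equilibria without an MFE]
Keep the types of Example \ref{ex:1}, and let the jump sizes be exponential, so that $\eta_+<\infty$. We claim that for large $\mu$, the map $R$ has no fixed point with $y\le\eta_+\tau$. Indeed, $\kappa'$ is bounded below and $w<\eta_+$. So \eqref{e:foc} gives, at any fixed point,
\[
y=\E_2[\gamma\pi]\ge\E_2\max(\gamma\ell,\lambda_2y)-C,
\]
with $C$ independent of $\mu$. If $y\le\eta_+\tau$, this bounds $|y|$ and then $|\ell|$. Now $x_2=\pv\E_2[\sigma^0\pi]$ is a continuous function of $(\ell,y)$ that does not involve $\mu$. So $x_2$ is bounded, and hence so is $\mu=\delta s^2(\ell-\beta\lambda_2x_2)$. This proves the claim.

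For large $\mu$ we thus have $\cM=\emptyset$, and Assumption \ref{a:nd} holds trivially. The function $\widehat\Psi$ is positive near $-\infty$. It is negative near $+\infty$ when $|S(\infty)|<z_+$. By Theorem \ref{thm:main}(i), the finite game has an equilibrium with limiting probability at least $1-\mathfrak p$, where $\mathfrak p$ is the number in \eqref{e:prob}. This exceeds $0.99$ for $\varrho=1/2$ and $\lambda_2=0.2$. All limit points are anomalous.
\end{example}

\begin{example}[Multiplicity with probability close to one]
Take unit jumps, $\lambda_2=\theta$ in population 2, and weights of order $\theta$ in population 1. Let the law of $\gamma$ be the equal mixture of the uniform laws on $[-1,1]$ and $[-\theta^3,\theta^3]$. On a given cone, $|\delta\ell|\le C_0(1+|y/\tau|)$ uniformly in $\theta$. So \eqref{e:canc} holds uniformly in $\theta$, with $\alpha=1/6$. By symmetry and \eqref{e:pair}, the entry $J$ of $DR$ satisfies $|J|\le C\theta\,\E_2|\gamma|^{-1/3}\le C'$ on that cone. As $b,c=O(\theta)$, we get $\Psi'=-1+O(\theta)$. For small $\theta$, the MFE is therefore unique and Assumption \ref{a:nd} holds.

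On the other hand, $m(\infty)\asymp\theta^{-2}$, while $z_+\le\xi_2(z_+)=O(\theta^{-1})$. Hence
\[
\lim_{\theta\downarrow0}\lim_{N\to\infty}\p(\#\cE_N=2)=1 .
\]
\end{example}

\end{document}
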